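\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bphi}{\bar\varphi}
\DeclareMathOperator{\spn}{span}

\title{How Much Can Evaluating the Integrand Save?\\
A Sharp Worst-Case Exponent of $7/2$ for Bayesian Optimization with a Known Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for maximizing a sum or integral $G$ of an expensive function $F$ gain efficiency by evaluating $F$ in place of $G$. We determine how large this gain can be under a known Gaussian process prior. Take any policy that makes $N$ adaptive linear measurements, of $F$ or of anything else jointly Gaussian with $G$. We show that a policy making $O(N^{7/2}\log^5(1/\eta))$ exact evaluations of $G$ alone reaches every objective level with at least the same probability, less $\eta$. The constant is universal: it involves no dimension, smoothness or variance. The exponent cannot be lowered. We construct a sum of two independent Gaussian processes on a finite set for which $\Omega(N^{7/2}/\log^2N)$ exact evaluations of the sum are needed to match $N$ evaluations of its terms. We also find the worst-case cost of matching the expected objective value to within $\epsilon$, when the prior has bounded mean and variance at most $\sigma^2$ and evaluations of $G$ carry Gaussian noise of variance $\lambda\ge0$. For large $N$ and $\epsilon$ below a constant multiple of $\sigma\sqrt N$, this cost is $N^3(\lambda/\epsilon^2+\min\{\sigma^2/\epsilon^2,\sqrt N\})$ up to logarithmic factors. All results count evaluations, not computation.
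\end{abstract}

\section{Introduction}

Let $F$ be expensive to evaluate, let $p$ be a known measure on a set $W$, and suppose that we wish to solve
\begin{equation}
\max_{x\in A}G(x),\qquad G(x):=\int_W F(x,w)\,p(dw).
\label{eq:goal}
\end{equation}
When $W$ is finite, $G$ is a weighted sum. \citet{tpf} place a Gaussian process prior on $F$ and propose Bayesian Quadrature Optimization (BQO), which spends each evaluation on a single pair $(x,w)$. They prove consistency for finite sums, and their experiments show large gains over methods that see only $G$. This paper asks how large such gains can be.

The question arises in at least three settings:
\begin{enumerate}
\item The policy evaluates one scenario, stratum or cross-validation fold at a time, as in \eqref{eq:goal} \citep{williams,swersky,tpf}.
\item The policy observes derivatives of $G$ \citep{wu}.
\item The policy observes cheaper approximations of $G$ \citep{poloczek}.
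\end{enumerate}
Under a Gaussian prior with known hyperparameters, each of these observations is a linear measurement of one underlying Gaussian process. We therefore compare a policy that makes $N$ arbitrary adaptive linear measurements with a \emph{black-box} policy, which evaluates only $G$. We ask how many evaluations the second needs in order to do as well as the first.

\paragraph{Potential Solution Approaches:}
The usual argument for evaluating $F$ is that one term costs less than the whole sum. This suggests that $N$ exact evaluations of $G$ are always worth as much as $N$ evaluations of $F$, so that the saving is at most the number of terms. That is true for separable kernels (\S\ref{sec:separable}). We show that it is false in general, even for two terms.

A second approach is to compare regret bounds in the two observation models. Such bounds are stated relative to the global maximum and depend on the complexity of the kernel over the whole domain \citep{srinivas}. They say little when the domain is so large that neither policy approaches the maximum.

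A third approach is to estimate each measurement from values of $G$. But a measurement need not be well approximated by any small number of such values, and a small error in one answer can redirect all later queries. Moreover, averaging reduces errors only at a polynomial rate, which is too slow to keep up with a policy whose regret decays exponentially.

\paragraph{Contributions:}
We answer the question, up to logarithmic factors, in the worst case over known Gaussian priors.

First, $O(N^{7/2}\log^5(1/\eta))$ exact evaluations of $G$ suffice to reach every level with at least the probability achieved by the original policy, less $\eta$ (Theorem~\ref{thm:upper}). There is no loss in the level itself, and the accuracy enters only through its logarithm. The mean, kernel and domain are arbitrary, subject to the measurability conditions in \S\ref{sec:model}. The result covers BQO with fixed hyperparameters, and also policies that plan over the entire budget.

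Second, the exponent $7/2$ is sharp, already for a sum of two independent terms (Theorem~\ref{thm:lower}). Evaluating the terms separately can thus reduce the budget by a factor of nearly $N^{5/2}$, although it only halves the cost of an evaluation. The example uses a specially constructed kernel on a finite set.

Third, we determine the cost of matching the expected objective value at every noise level, for priors with bounded mean and variance (Theorem~\ref{thm:rate}). With exact evaluations it grows like $N^3\sigma^2/\epsilon^2$ as the tolerance $\epsilon$ decreases to about $\sigma N^{-1/4}$. After that point it grows at most polylogarithmically. Noise of variance $\lambda$ adds a term $N^3\lambda/\epsilon^2$, which cannot be avoided.

\paragraph{Detailed Discussion of Related Work:}
\citet{astudillo} survey methods that use the internal structure of an objective, under the name grey-box Bayesian optimization. \citet{wang} show that observing all terms of a sum reduces posterior variance, and they use this to improve a regret bound for GP-UCB. Their comparison is between guarantees for two algorithms. Ours is between the two kinds of information, over all policies.

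The closest published comparisons of the latter type concern the power of function values in information-based complexity. For average-case $L_2$ approximation under a Gaussian measure, function values match arbitrary linear measurements in polynomial rate and in tractability \citep{novak,lu}. That problem is linear, and adaptivity does not essentially help in it. In optimization the useful measurements depend on earlier answers, and Theorem~\ref{thm:lower} shows that a polynomial gap appears.

Several of our tools have precedents. We add up small changes made by isometries, as in the hybrid argument of \citet{bbbv}. Inequality \eqref{eq:union} is a form of the quantum union bound of \citet{gao}; see also \citet{odonnell}. Lemma~\ref{lem:loo} uses the leave-one-out method familiar from ridge regression \citep{mourtada}. Lemma~\ref{lem:margin} is an algorithmic relative of anti-concentration for Gaussian maxima \citep{cck}, and its rescaling step follows the idea of \citet{chatterjee19}. Repeatedly closing a fixed fraction of a gap is standard in the analysis of greedy policies \citep{golovin}. Our lower bound combines search in a random tree \citep{karp}, the series and parallel laws for conductances \citep{lyons}, and a maximum with unusually small fluctuations \citep{chatterjee14}. We prove the versions that we need.

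The model is set out in \S\ref{sec:model}. The algorithm behind the upper bounds is described in \S\ref{sec:concept} and analyzed in \S\ref{sec:analysis}. The main theorems are in \S\ref{sec:main}, examples including the lower-bound construction are in \S\ref{sec:examples}, and closing remarks are in \S\ref{sec:conclusion}. The appendix contains the remaining proofs.

\section{Statistical Model}
\label{sec:model}

Let $\xi_1,\xi_2,\ldots$ be independent standard normal variables and let $H=\ell^2$. For $h\in H$ write $\xi(h)=\sum_ih_i\xi_i$, which converges almost surely. A \emph{Gaussian model} consists of a standard Borel space $A$ and Borel maps $a_0:A\to\R$ and $\varphi:A\to H$, with
\[
G(x)=a_0(x)+\xi(\varphi(x)).
\]
We write $\tau(x)=\|\varphi(x)\|$ for the prior standard deviation. Every Gaussian process with continuous mean and covariance on a Borel subset of $\R^d$ has a version of this form, as does every Gaussian process on a finite set. We freely append new coordinates to $H$.

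A \emph{linear policy} with budget $N$ draws a random seed $U$ independent of $\xi$. It chooses $h_1,\ldots,h_N\in H$ in turn, observing $\xi(h_k)$ after each choice, and returns a point $X\in A$. In \eqref{eq:goal} we have $F(x,w)=\mu_0(x,w)+\xi(\psi(x,w))$ with $\mu_0$ and $\psi$ known, so an evaluation of $F$ is a linear measurement. Independent Gaussian noise of known variance is included by giving each observation a coordinate of its own.

A \emph{black-box policy} with budget $T$ and noise variance $\lambda\ge0$ is defined in the same way, except that it chooses points $x_1,\ldots,x_T\in A$ and observes $G(x_t)$ plus independent $N(0,\lambda)$ noise. Both kinds of policy know the model, and all decision rules are Borel. The letters $c$ and $C$ denote positive universal constants.

We use the following standard form of Gaussian conditioning. It follows by induction on $n$, since $\xi(u)$ is independent of the restriction of $\xi$ to the orthogonal complement of $u$.

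\begin{lemma}
\label{lem:cond}
Let $u_1,\ldots,u_n$ be orthonormal, let $Z_k=\xi(u_k)$, and suppose that $u_k$ is a function of $(U,Z_1,\ldots,Z_{k-1})$. Then $Z=(Z_1,\ldots,Z_n)$ is standard normal and independent of $U$. Given $(U,Z)$, the process $\xi$ is distributed as
\[
h\mapsto\sum_k\ip{h}{u_k}Z_k+\xi'\Big(h-\sum_k\ip{h}{u_k}u_k\Big),
\]
where $\xi'$ is an independent copy of $\xi$.
\end{lemma}

In particular, $\xi(h)$ is almost surely defined when $h$ depends on $(U,Z)$, and every posterior is again a Gaussian model.

By Gram--Schmidt we may assume that a policy measures orthonormal directions. A redundant measurement is replaced by that of a spare coordinate which enters nothing else. We may also let the policy measure $\varphi(X)$ after choosing $X$. This puts a linear policy with budget $N$ in \emph{standard form}: it measures $n=N+1$ directions as in Lemma~\ref{lem:cond}, and returns a point $X=X(U,Z)$ with $\varphi(X)\in\spn\{u_1,\ldots,u_n\}$. The value $G(X)$ then equals
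\begin{equation}
\Gamma(U,Z):=a_0(X)+\sum_{k=1}^n\ip{\varphi(X)}{u_k}Z_k .
\label{eq:Gamma}
\end{equation}
The functions $u_k$, $X$ and $\Gamma$ are defined for every sequence of answers $Z\in\R^n$.

\section{Conceptual Description of the Reflection Algorithm}
\label{sec:concept}

Fix a policy $\pi$ in standard form. Our black-box policy runs $\pi$ and answers its queries. Each queried variable is the sum of a part determined by the data collected so far and an unknown part. We substitute a newly generated normal variable for the unknown part.

This answer would be correct in a world where the unknown variable and the generated one had traded places. The trade is an orthogonal reflection, so it preserves the prior. We record the reflection and interpret all later queries in the reflected world. As a result, $\pi$ receives answers with exactly the distribution it expects.

The reflections must not change $G$ much at the point that $\pi$ eventually returns. To arrange this, before each answer we evaluate $G$ at $m$ random forecasts of that point. We condition the forecasts on a chosen event $\Ev$, such as the event that $\pi$ reaches a given level. A rare event then costs only a logarithmic factor.

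To state the algorithm, let $\Ev$ be a Borel set of pairs $(U,Z)$ that has probability $q>0$ under $\pi$. Let $\nu_k$ be the conditional law under $\pi$ of $X(U,Z)$, given $U,Z_1,\ldots,Z_{k-1}$ and $\Ev$. It is defined arbitrarily where $\Ev$ has conditional probability zero. Drawing from $\nu_k$ requires no evaluations. Put
\[
s(x)=\max\{\tau(x),\sqrt\lambda\},\qquad \bphi(x)=\varphi(x)/s(x),
\]
with the convention $0/0=0$. Append to $H$ orthonormal vectors $e_k,e_k',f_{k,i}$, for $k\le n$ and $i\le m$. The algorithm generates $\xi(e_k)$ itself. It converts an evaluation at $x$ into the measurement $\xi(\bphi(x)+f_{k,i})$ by subtracting $a_0(x)$, dividing by $s(x)$, and adding independent normal noise of variance $1-\lambda/s(x)^2$.

\begin{algorithm}[htb]
\caption{Reflection Algorithm, with inputs $\pi$, $\Ev$ and $m$}
\label{alg}
\begin{algorithmic}[1]
\STATE Draw $U$, and let $J_0$ be the identity.
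\FOR{$k=1$ {\bfseries to} $n$}
\STATE Draw $X_{k,1},\ldots,X_{k,m}$ independently from $\nu_k$. Evaluate $G$ at these points to obtain $\xi(o_{k,i})$, where $o_{k,i}=\bphi(X_{k,i})+f_{k,i}$.
\STATE Let $\K_k$ be the span of the $o_{j,i}$ with $j\le k$ and the $e_j$ with $j<k$.
\STATE Let $u_k$ be the next query of $\pi$. Write $J_{k-1}u_k=\hat h_k+r_kv_k$, where $\hat h_k\in\K_k$, $r_k\ge0$, and $v_k$ is a unit vector orthogonal to $\K_k$. If $r_k=0$, take $v_k=e_k'$.
\STATE Give $\pi$ the answer $Z_k=\xi(\hat h_k)+r_k\xi(e_k)$.
\STATE Set $J_k=R_kJ_{k-1}$, where $R_k$ exchanges $v_k$ and $e_k$ and fixes their orthogonal complement.
\ENDFOR
\STATE Return $X=X(U,Z)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses $nm$ evaluations. We will see that its error is about $\tau(X)n/\sqrt m$ when $\lambda=0$. We will also see that a policy which reaches a level can be modified to exceed it by about $\tau(X)n^{-1/4}$, with comparable probability. This margin absorbs the error once $m$ is about $n^{5/2}$, which explains the exponent $7/2$.

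\section{Analysis of the Reflection Algorithm}
\label{sec:analysis}

\subsection{Accuracy on a Prescribed Event}

The next lemma shows that $v_k$ is nearly orthogonal to a new forecast. Its proof is in \S\ref{app:four}.

\begin{lemma}
\label{lem:loo}
Fix a finite-dimensional subspace $\K$ and a vector $h\notin\K$. Let $\varphi_0,\ldots,\varphi_m$ be i.i.d.\ vectors of norm at most one. Let $f_1,\ldots,f_m$ be orthonormal, and orthogonal to $\K$, $h$ and all the $\varphi_i$. Then the component of $h$ orthogonal to $\K+\spn\{\varphi_i+f_i:1\le i\le m\}$ is nonzero, and the unit vector $v$ in its direction satisfies
\[
E\ip{\varphi_0}{v}^2\le\frac4{m+1}.
\]
\end{lemma}

\begin{lemma}
\label{lem:accuracy}
Under Algorithm~\ref{alg}, the pair $(U,Z)$ has the same law as under $\pi$, and
\[
E\left[\frac{|G(X)-\Gamma(U,Z)|}{s(X)}\;\middle|\;\Ev\right]\le12\,n\sqrt{\frac{\log(2/q)}{m+1}}.
\]
\end{lemma}

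\begin{proof}
We first identify the law of the answers. By induction, $J_{k-1}$ maps the original space $H$ into the span of $H$ and the appended vectors of rounds before $k$. Hence $v_k$ is orthogonal to $e_j$ for $j\ge k$. It is also orthogonal to $e_j\in\K_k$ for $j<k$. Since $e_k$ and $v_k$ are both orthogonal to $\K_k$, the reflection $R_k$ fixes $\K_k$.

Put $\tilde u_k=\hat h_k+r_ke_k$, so that $Z_k=\xi(\tilde u_k)$ and $\tilde u_k=J_ku_k$. This vector lies in $\K_j$ for every $j>k$, so later reflections fix it. Thus $\tilde u_k=J_nu_k$, and the $\tilde u_k$ are orthonormal.

Generate the forecasts of round $k$ from an independent seed $U_k$. Then $\tilde u_k$ and $v_k$ are functions of $U,U_1,\ldots,U_k$ and $Z_1,\ldots,Z_{k-1}$. They depend on the observed values of $G$ only through these earlier answers. By Lemma~\ref{lem:cond}, $Z$ is standard normal and independent of all the seeds. This proves the first claim. The vector $e_k-v_k$ is orthogonal to $\tilde u_1,\ldots,\tilde u_{k-1}$, so the same lemma gives
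\[
Y_k:=\xi(e_k-v_k)\sim N(0,2).
\]

We next express the error in terms of the $Y_k$. Write $\bphi=\bphi(X)$, $\alpha_k=\ip{J_{k-1}\bphi}{v_k}$ and $\gamma_k=\ip{\bphi}{v_k}$. Since $J_{k-1}\bphi$ is orthogonal to $e_k$, we have $J_k\bphi-J_{k-1}\bphi=\alpha_k(e_k-v_k)$. Therefore
\[
d:=J_n\bphi-\bphi=\sum_k\alpha_k(e_k-v_k).
\]
Every $v_j$ is orthogonal to every $e_k$, so $\ip{d}{e_k}=\alpha_k$. Also $\|\bphi+d\|=\|\bphi\|$. These facts give $\|\alpha\|^2\le\|d\|^2=-2\ip{\bphi}{d}=2\sum_k\alpha_k\gamma_k$, and hence
\begin{equation}
\|\alpha\|\le2\|\gamma\|.
\label{eq:union}
\end{equation}
Because $\varphi(X)$ lies in the span of the $u_k$, equation \eqref{eq:Gamma} reads $\Gamma=a_0(X)+\xi(J_n\varphi(X))$. Consequently
\begin{equation}
\frac{|\Gamma-G(X)|}{s(X)}=|\xi(d)|=\Big|\sum_k\alpha_kY_k\Big|\le2\|\gamma\|\,\|Y\|.
\label{eq:error}
\end{equation}

It remains to bound the two factors. Condition on $U,U_1,\ldots,U_{k-1}$, on $Z_1,\ldots,Z_{k-1}$, and on $\Ev$. This fixes $h=J_{k-1}u_k$ and the span $\K$ of the $o_{j,i}$ and $e_j$ with $j<k$. As $Z$ is independent of the seeds, the points $X,X_{k,1},\ldots,X_{k,m}$ are conditionally i.i.d.\ with law $\nu_k$. If $h\in\K$, then $v_k=e_k'$ and $\gamma_k=0$. Otherwise Lemma~\ref{lem:loo} applies. Averaging gives $E[\gamma_k^2\mid\Ev]\le4/(m+1)$.

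Finally, $E\exp(Y_k^2/8)=\sqrt2$, so Jensen's inequality gives $E[Y_k^2\mid\Ev]\le8\log(2/q)$. The result follows from \eqref{eq:error} and the Cauchy--Schwarz inequality, because $8\sqrt2\le12$.
\end{proof}

\subsection{Creating a Margin}

Lemma~\ref{lem:accuracy} leaves an error that decays only as $m^{-1/2}$. We remove its effect by improving the policy before we imitate it. The following lemma is proved in \S\ref{app:four}.

\begin{lemma}
\label{lem:margin}
Let $B\subset\{x:\tau(x)>0\}$ be Borel and let $y\in\R$. Suppose that a policy in standard form with $n\ge2$ measurements satisfies $P(X\in B,\ G(X)\ge y)\ge q>0$. Then another policy in standard form, with at most $n+1$ measurements, satisfies
\[
P\left(X\in B,\ \ G(X)\ge y+\frac{\tau(X)}{n^{1/4}\log(4/q)}\right)\ge c_0q,\qquad c_0=e^{-7}/4.
\]
\end{lemma}

\subsection{Reaching a Single Level}

From now on $\epsilon\ge0$ is a tolerance, which must be positive if $\lambda>0$. We put $\kappa=\lambda/\epsilon^2$, with $\kappa=0$ when $\lambda=0$.

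\begin{proposition}
\label{prop:level}
Suppose that a linear policy with budget $N\ge1$ satisfies $P(G(X)\ge y)\ge q>0$. Then a black-box policy with noise variance $\lambda$ and budget at most $CN^3(\sqrt N+\kappa)\log^3(4/q)$ returns a point $X'$ with
\[
P(G(X')\ge y-\epsilon)\ge c_1q,\qquad c_1=c_0/4.
\]
\end{proposition}

\begin{proof}
Put the policy in standard form, with $n=N+1$, and let $B=\{x:\tau(x)>\sqrt\lambda\}$.

Suppose first that $\Ev=\{X\notin B,\ \Gamma\ge y\}$ has probability at least $q/2$. Run Algorithm~\ref{alg} with this event and $m=\lfloor576\,n^2\kappa\log(4/q)\rfloor$. On $\Ev$ we have $s(X)=\sqrt\lambda$. If $\lambda=0$, then $G(X)=\Gamma$ on $\Ev$. If $\lambda>0$, then Lemma~\ref{lem:accuracy} and Markov's inequality give $|G(X)-\Gamma|\le\epsilon$ with probability at least $1/2$ given $\Ev$. The success probability is at least $q/4$.

Otherwise $P(X\in B,\ \Gamma\ge y)\ge q/2$. Apply Lemma~\ref{lem:margin} with $q/2$, and let $\Ev$ be the event in its conclusion, written in terms of $\Gamma$. Its probability is at least $c_0q/2$, and on it $s(X)=\tau(X)$. Run Algorithm~\ref{alg} on the new policy with the least $m$ for which
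\[
24(n+1)\sqrt{\frac{\log(4/(c_0q))}{m+1}}\le\frac1{n^{1/4}\log(8/q)}.
\]
Then $m\le Cn^{5/2}\log^3(4/q)$. Given $\Ev$, the error is at most the margin with probability at least $1/2$. Thus the returned point reaches $y$ with probability at least $c_0q/4$.
\end{proof}

\section{Comparison of Evaluation Budgets}
\label{sec:main}

Proposition~\ref{prop:level} loses a constant factor in probability and concerns one level. Since it holds for every Gaussian model, it can be applied again to the posterior. Doing so repeatedly gives our main result, which we prove in \S\ref{app:upper}.

\begin{theorem}
\label{thm:upper}
Consider any Gaussian model, any linear policy with budget $N\ge1$ and answer $X$, and any $\eta\in(0,1/2]$. There is a black-box policy that makes at most
\[
C\,N^{7/2}\log^5(1/\eta)
\]
exact evaluations of $G$ and returns a point $X'$ satisfying
\[
P(G(X')\ge y)\ \ge\ P(G(X)\ge y)-\eta\qquad\text{for all }y\in\R.
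\]
If the evaluations have noise variance $\lambda>0$, then for each $\epsilon>0$ the same holds with $G(X')+\epsilon$ in place of $G(X')$ and with budget $CN^3(\sqrt N+\lambda/\epsilon^2)\log^5(1/\eta)$.
\end{theorem}

The exponent is attained within problem \eqref{eq:goal}. The construction is in \S\ref{sec:tree}.

\begin{theorem}
\label{thm:lower}
For every sufficiently large $N$ there are an instance of \eqref{eq:goal} and a level $y$ with the following properties. The set $A$ is finite, $p$ is uniform on $W=\{1,2\}$, and $F(\cdot,1)$ and $F(\cdot,2)$ are independent centered Gaussian processes. A policy with $N$ exact evaluations of $F$ achieves $P(G(X)\ge y)\ge0.9$. Every black-box policy with at most $cN^{7/2}/\log^2N$ exact evaluations of $G$ has $P(G(X')\ge y)\le0.1$.
\end{theorem}

We now turn to the expected value of the answer, which is the criterion used by \citet{tpf}. Let $T^*=T^*(N,\sigma,\lambda,\epsilon)$ be the least budget with the following property. For every Gaussian model with $a_0$ bounded and $\tau\le\sigma$, and every linear policy with budget $N$, some black-box policy with that budget and noise variance $\lambda$ satisfies $E[G(X')]\ge E[G(X)]-\epsilon$.

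\begin{theorem}
\label{thm:rate}
For $N\ge1$, $\lambda\ge0$ and $0<\epsilon\le\sigma\sqrt N$,
\[
T^*\le CN^3\min\left\{\frac{\lambda+\sigma^2}{\epsilon^2},\ \Big(\frac\lambda{\epsilon^2}+\sqrt N\Big)\log^5\frac{2N\sigma}{\epsilon}\right\}.
\]
If in addition $N$ exceeds a universal constant and $\epsilon\le c\sigma\sqrt N$, then
\[
T^*\ge cN^3\left(\frac\lambda{\epsilon^2}+\min\left\{\frac{\sigma^2}{\epsilon^2},\ \frac{\sqrt N}{\log^2N}\right\}\right).
\]
\end{theorem}

The two bounds are proved in \S\ref{app:upper} and \S\ref{app:lower}. As an application, consider models indexed by a dimension $d$, with bounded means, $\tau\le1$ and $E[\sup G]<\infty$. Suppose that linear policies achieve Bayesian regret $E[\sup G-G(X)]\le\epsilon$ with a budget polynomial in $d$ and $\log(1/\epsilon)$. Then policies that only evaluate $G$ exactly do so too. The same implication holds for budgets polynomial in $d$ and $1/\epsilon$, even if the evaluations of $G$ have a fixed positive noise variance.

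\section{Examples}
\label{sec:examples}

\subsection{A Sum of Two Terms}
\label{sec:tree}

The first term in our example rewards a long sequence of small decisions. The second term masks the first, so that an exact evaluation of the sum behaves like a noisy evaluation of the first term.

The difficulty is that the mask is part of the objective. If it were white noise, a black-box policy could gain more by searching for a large noise value than it loses on the first term. We need a mask that has substantial variance at each point, but whose maximum over a group of points is almost deterministic. The next lemma supplies one. It and Proposition~\ref{prop:gap} are proved in \S\ref{app:lower}.

\begin{lemma}
\label{lem:code}
There is a constant $C_0\ge1$ such that the following holds for all large $D$. Put $j_0=\lfloor\sqrt D/100\rfloor$ and $\delta_D=C_0D^{-1/4}\log D$. There are a finite set $\Code\subset\R^D$ and a number $t$ such that:
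\begin{enumerate}
\item $\|g\|\le2$ for every $g\in\Code$.
\item $\|\sum_i\alpha_ig_i\|^2\ge\frac14\sum_i\alpha_i^2$ for any $j\le j_0$ distinct points $g_i\in\Code$ and any $\alpha\in\R^j$.
\item Let $Q=\max_{g\in\Code}\ip g\zeta+\zeta'/\sqrt{j_0}$, where $(\zeta,\zeta')$ is standard normal in $\R^{D+1}$. Independent copies $Q_i$ of $Q$ satisfy $E\max_{i\le D^5}|Q_i-t|\le\delta_D$.
\end{enumerate}
\end{lemma}

Take a complete binary tree of depth $D$, and let $V$ be its set of nodes other than the root. Give each $v\in V$ an independent standard normal vector $(\omega_v,\zeta_v,\zeta_v')\in\R\times\R^D\times\R$. For $b>0$ and $\beta\ge0$ define
\[
S(v)=b\sum_{v'\preceq v}\omega_{v'},\qquad
M(v,g)=\beta\big(\ip g{\zeta_v}+\zeta_v'/\sqrt{j_0}\big),
\]
where the sum is over $v$ and its ancestors in $V$. Let $A=V\times\Code$, and set $F((v,g),1)=2S(v)$ and $F((v,g),2)=2M(v,g)$. With $p$ uniform,
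\begin{equation}
G(v,g)=S(v)+M(v,g),\qquad \tau^2\le b^2D+5\beta^2.
\label{eq:example}
\end{equation}

\begin{proposition}
\label{prop:gap}
Let $D$ exceed a universal constant. Suppose that $\beta\delta_D\le bD/100$ and $\Lambda:=\max\{\lambda,\beta^2\}>0$, and put $y=\beta t+0.4\,bD$.
\begin{enumerate}
\item A policy with $3D+1$ exact evaluations of $F$ satisfies $P(G(X)\ge y)\ge0.9$ and $E[G(X)]\ge\beta t+0.55\,bD$.
\item Suppose that $T\le10^{-11}D\Lambda/b^2$, and that $T<D^5$ or $\beta=0$. Every black-box policy with budget $T$ and noise variance $\lambda$ satisfies $P(G(X')\ge y)\le0.1$ and $E[G(X')]\le\beta t+0.03\,bD$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $D=\lfloor(N-1)/3\rfloor$, $\lambda=0$, $\beta=1$ and $b=100\delta_D/D$. Proposition~\ref{prop:gap} applies to every $T\le10^{-15}D^3/\delta_D^2$. This threshold is less than $D^5$ and at least $cN^{7/2}/\log^2N$.
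\end{proof}

\subsection{Separable Kernels}
\label{sec:separable}

Suppose that the covariance of $F$ is $k(x,x')k_W(w,w')$. The task kernel and the squared exponential kernel used by \citet{tpf} are of this form. Assume that $\bar k=\iint k_W\,dp\,dp$ is positive and finite, and put $\ell(w)=\bar k^{-1}\int k_W(w,w')\,p(dw')$. The process $F(x,w)-\ell(w)G(x)$ has zero covariance with every $G(x')$, so it is independent of $G$. This is the autokrigeability property of geostatistics \citep{wackernagel}.

A black-box policy can generate its own copy of this process, and then answer each query to $F$ with one exact evaluation of $G$. Hence $N$ exact evaluations of $G$ replace $N$ evaluations of $F$ without loss. A superlinear gap between evaluating $F$ and evaluating $G$ exactly requires a nonseparable kernel.

\subsection{Unknown Hyperparameters}

Theorem~\ref{thm:upper} does not extend to mixtures of Gaussian priors. Let a hyperparameter $\theta$ be uniform on $A=\{1,\ldots,K\}$, and let $p$ be uniform on $\{1,2\}$. Given $\theta$, let $F$ have zero covariance, with
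\[
F(x,1)=1\{x=\theta\}+\theta,\qquad F(x,2)=1\{x=\theta\}-\theta.
\]
Two evaluations of $F$ reveal the maximizer of $G(x)=1\{x=\theta\}$. A policy with $T$ evaluations of $G$ finds it with probability at most $(T+1)/K$, and $K$ is arbitrary.

\section{Conclusions}
\label{sec:conclusion}

Under a known Gaussian prior, $N$ adaptive linear measurements are worth at most about $N^{7/2}$ exact evaluations of the objective, with only polylogarithmic dependence on the accuracy. A sum of two terms attains this exponent. Access to the integrand can therefore be worth much more than its lower price per evaluation suggests, but its advantage in the number of evaluations is polynomial.

We have not optimized the logarithmic factors, and we make no claim about the computation needed by the policy in Theorem~\ref{thm:upper}. The lower bound uses an integrand policy designed for its example, and does not describe the performance of BQO. It would be useful to know the corresponding exponent for particular nonseparable families, such as Mat\'ern kernels on $(x,w)$ in high dimension.

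\appendix
\section*{Appendix}

We use two published tail bounds. For a standard normal $Z\in\R^n$ and $L>0$,
\begin{equation}
P\big(\|Z\|^2\ge n+2\sqrt{nL}+2L\big)\le e^{-L}
\label{eq:LM}
\end{equation}
\citep[Lemma~1]{laurent}. For $j\le D$ and $z>0$, the least singular value $s_{\min}$ of a $D\times j$ matrix with independent standard normal entries satisfies
\begin{equation}
P\big(s_{\min}\le\sqrt D-\sqrt j-z\big)\le e^{-z^2/2}
\label{eq:DS}
\end{equation}
\citep[Theorem~II.13]{davidson}.

\section{Proofs of Results in Section 4}
\label{app:four}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
By projecting $h$ and the $\varphi_i$ onto the orthogonal complement of $\K$, we may assume that $\K=\{0\}$ and $h\ne0$. Define the operators
\[
\Sigma=\Big(I+\sum_{j=0}^m\varphi_j\otimes\varphi_j\Big)^{-1},\qquad
\Sigma_i=\Big(I+\sum_{j\ne i}\varphi_j\otimes\varphi_j\Big)^{-1}.
\]
Write the orthogonal component as $r=h-\sum_{i\ge1}\alpha_i(\varphi_i+f_i)$, and put $h'=h-\sum_{i\ge1}\alpha_i\varphi_i$. Orthogonality of $r$ to $\varphi_i+f_i$ says that $\alpha_i=\ip{h'}{\varphi_i}$. Thus $h'=\Sigma_0h$, and $\|r\|^2=\ip rh=\ip h{\Sigma_0h}>0$. It follows that $\ip{\varphi_0}v^2=\theta_0$, where
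\[
\theta_i:=\frac{\ip{\varphi_i}{\Sigma_ih}^2}{\ip h{\Sigma_ih}}.
\]
The Sherman--Morrison formula gives $\Sigma_i\varphi_i=(1+\ip{\varphi_i}{\Sigma_i\varphi_i})\Sigma\varphi_i$, and the scalar factor lies in $[1,2]$. Also $\Sigma_i\succeq\Sigma$. Hence
\[
\sum_{i=0}^m\theta_i\le\frac{4\sum_i\ip{\varphi_i}{\Sigma h}^2}{\ip h{\Sigma h}}
=\frac{4\ip{\Sigma h}{(\Sigma^{-1}-I)\Sigma h}}{\ip h{\Sigma h}}\le4.
\]
The $\theta_i$ have the same expectation, so $E\theta_0\le4/(m+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Put $L=\log(4/q)>1$. For $x\in B$ let $t(x)=(y-a_0(x))/\tau(x)$ and $\hat\varphi(x)=\varphi(x)/\tau(x)$. Then $G(x)\ge y$ exactly when $\xi(\hat\varphi(x))\ge t(x)$. Split the event $\{X\in B,\ \Gamma\ge y\}$ into the part $\Ev_1$ where $t(X)\le n^{1/4}$ and the part $\Ev_2$ where $t(X)>n^{1/4}$. One of them has probability at least $q/2$.

\emph{Case 1: $P(\Ev_1)\ge q/2$.} We add noise to the measurements. Let $\xi^\sharp$ be an independent copy of $\xi$ on appended coordinates. Put $\rho=(1-n^{-1/2})^{1/2}$ and
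\[
\xi'=\rho\,\xi+n^{-1/4}\xi^\sharp,\qquad \xi''=n^{-1/4}\xi-\rho\,\xi^\sharp.
\]
Then $\xi'$ and $\xi''$ are independent copies of $\xi$, and $\xi=\rho\,\xi'+n^{-1/4}\xi''$. Running the given policy on $\xi'$ is a linear policy with budget $n$. Its standard form has $n+1$ measurements.

For this run, $\Ev_1$ has probability at least $q/2$ and is determined by $(U,\xi')$. Given $(U,\xi')$ and $X\in B$, the variable $\xi''(\hat\varphi(X))$ is standard normal, so it exceeds $2$ with probability greater than $1/50$. We have $0\le1-\rho\le n^{-1/2}$, and hence $\rho\,t(X)\ge t(X)-n^{-1/4}$ on $\Ev_1$. With probability at least $q/100$ we therefore have $X\in B$ and
\[
\xi(\hat\varphi(X))\ge\rho\,t(X)+2n^{-1/4}\ge t(X)+n^{-1/4}.
\]
This gives the required margin.

\emph{Case 2: $P(\Ev_2)\ge q/2$.} We shrink the measurements. Let $\delta=1/(L\sqrt n)$, and give the policy $Z_k'=Z_k/(1+\delta)$ in place of each true answer $Z_k$. The resulting policy is in standard form, so $Z$ is standard normal and independent of $U$. The density of $Z'$ with respect to the standard normal law is
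\[
\exp\big(n\log(1+\delta)-(\delta+\delta^2/2)\|z\|^2\big).
\]
Use $\log(1+\delta)\ge\delta-\delta^2/2$ and $\delta\le1$. On the set $\|z\|^2\le n+4L\sqrt n$, the exponent is at least
\[
-n\delta^2-6\delta L\sqrt n\ge-7.
\]
By \eqref{eq:LM}, the complement of this set has standard normal probability at most $e^{-L}=q/4$. Hence $(U,Z')\in\Ev_2$ with probability at least $e^{-7}q/4$. On that event, \eqref{eq:Gamma} gives
\[
G(X)-a_0(X)=(1+\delta)\big(\Gamma(U,Z')-a_0(X)\big)\ge(1+\delta)\,t(X)\tau(X).
\]
Thus $G(X)\ge y+\delta n^{1/4}\tau(X)=y+\tau(X)/(n^{1/4}L)$.
\end{proof}

\section{Upper Bounds on the Evaluation Budget}
\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

We treat exact and noisy evaluations together, taking $\epsilon=\kappa=0$ in the exact case. It suffices to prove the result with $2\epsilon$ and $5\eta$ in place of $\epsilon$ and $\eta$. Let $\pi$ be the given policy.

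\emph{Step 1: one weighted average of levels.} Fix levels $y_1,\ldots,y_\ell$ and a probability vector $\alpha$, and define $\Psi(z)=\sum_l\alpha_l1\{z\ge y_l\}$. We construct a black-box policy, with a budget that does not depend on $\Psi$, for which
\begin{equation}
E\,\Psi(G(X')+2\epsilon)\ge E\,\Psi(G(X))-3\eta.
\label{eq:utility}
\end{equation}
Set
\[
I=\lceil\log_2(2/\eta)\rceil,\qquad
j_*=\lceil(4I/c_1)\log(1/\eta)\rceil,\qquad
r=1+\lceil2\kappa\log(j_*/\eta)\rceil.
\]
The policy has $j_*$ stages. Stage $j$ produces a candidate $X_j'$ and then forms the average $\hat G_j$ of $r$ new evaluations at that candidate. Let $\Psi_0=0$ and $\Psi_j=\Psi(\max_{i\le j}\hat G_i+\epsilon)$. Let $\mathcal F_j$ be generated by the evaluations and random choices of the first $j$ stages.

For the analysis, run $\pi$ on the same $\xi$ with an independent seed, and put
\[
d_j=E\big[(\Psi(G(X))-\Psi_j)^+\mid\mathcal F_j\big].
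\]
Given $\mathcal F_j$, the posterior is a Gaussian model and $\pi$ is a linear policy for it with budget $N$. Thus $d_j$ is known to the black-box policy. If $d_j<\eta$, the next candidate is a fixed arbitrary point.

Suppose that $d_j\ge\eta$. Every $z\in[0,1]$ satisfies $z\le2^{-I}+\sum_{i=1}^I2^{-i}1\{z\ge2^{-i}\}$, and $2^{-I}\le d_j/2$. So there is a least $i\in\{1,\ldots,I\}$ for which
\[
q:=P\big(\Psi(G(X))\ge\Psi_j+2^{-i}\mid\mathcal F_j\big)
\quad\text{satisfies}\quad 2^{-i}q\ge\frac{d_j}{2I}.
\]
In particular $q\ge\eta/I$. Let $y$ be the least level $y_l$ with $\Psi(y_l)\ge\Psi_j+2^{-i}$. Then $q=P(G(X)\ge y\mid\mathcal F_j)$. We obtain $X_{j+1}'$ by applying Proposition~\ref{prop:level} to the posterior model with this $y$ and $q$. This defines a Borel rule, because the construction involves only finite case distinctions, orthogonal projections and regular conditional laws, all of which can be taken Borel in the history.

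Given $\mathcal F_j$, we have $G(X_{j+1}')\ge y-\epsilon$ with probability at least $c_1q$. Independently of this, $\hat G_{j+1}\ge G(X_{j+1}')$ with probability at least $1/2$. When both occur, $\Psi_{j+1}\ge\Psi_j+2^{-i}$. The sequence $\Psi_j$ never decreases. Therefore, whether or not $d_j\ge\eta$,
\[
E[\Psi_{j+1}-\Psi_j\mid\mathcal F_j]\ge\frac{c_1}{4I}(d_j-\eta).
\]
Let $\Delta_j=E\Psi(G(X))-E\Psi_j$. Since $\Delta_j\le Ed_j$, we obtain
\[
\Delta_{j+1}-\eta\le\Big(1-\frac{c_1}{4I}\Big)(\Delta_j-\eta).
\]
As $\Delta_0\le1$, this gives $\Delta_{j_*}\le2\eta$.

Return the candidate $X'$ with the largest average. By the choice of $r$ and a union bound, with probability at least $1-\eta$ we have $\hat G_j\le G(X_j')+\epsilon$ for all $j$. On this event $\Psi(G(X')+2\epsilon)\ge\Psi_{j_*}$, which proves \eqref{eq:utility}. The number of evaluations is at most
\[
T=j_*\big(CN^3(\sqrt N+\kappa)\log^3(4I/\eta)+r\big)
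\le C'N^3(\sqrt N+\kappa)\log^5(1/\eta).
\]

\emph{Step 2: all levels at once.} For each integer $l\ge1$ with $l\eta<1$, let $y_l$ be the largest $y$ with $P(G(X)\ge y)\ge l\eta$. It exists because this tail probability is left-continuous. Associate with each black-box policy of budget at most $T$ the vector with coordinates
\[
P(G(X')+2\epsilon\ge y_l)-P(G(X)\ge y_l).
\]
These vectors form a bounded convex set, since policies can be mixed. By \eqref{eq:utility}, for every probability vector $\alpha$ the set contains a vector whose inner product with $\alpha$ is at least $-3\eta$. By the minimax theorem, its closure contains a vector with every coordinate at least $-3\eta$. Hence one policy has every coordinate at least $-4\eta$.

Now let $y\in\R$ and $P_y=P(G(X)\ge y)$. There is nothing to prove if $P_y\le\eta$. Otherwise choose $l\ge1$ with $l\eta<P_y\le(l+1)\eta$. Then $y\le y_l$, and this policy satisfies
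\[
P(G(X')+2\epsilon\ge y)\ge l\eta-4\eta\ge P_y-5\eta. \qquad\blacksquare
\]

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:rate}}

Put the given policy in standard form, with $n=N+1$. For the first term of the minimum, run Algorithm~\ref{alg} with $\Ev$ the sure event. Lemma~\ref{lem:accuracy} bounds the loss in expected value by $10n\max\{\sigma,\sqrt\lambda\}/\sqrt{m+1}$. It suffices to take $m=\lfloor100n^2\max\{\sigma^2,\lambda\}/\epsilon^2\rfloor$.

For the second term, let $a^*=\sup a_0$ and choose $x_0$ with $a_0(x_0)\ge a^*-\epsilon$. Put $\Delta=\sigma^2n/\epsilon$ and $\eta=\epsilon/(2\Delta)\le1/2$. Obtain $X'$ from Theorem~\ref{thm:upper}. Evaluate $X'$ and $x_0$ each $r=1+\lfloor\kappa\rfloor$ times, and return the one with the larger average. The expected value of this point is at least
\[
E\max\{G(X'),G(x_0)\}-\sqrt{2\lambda/r}\ \ge\ E\max\{G(X'),G(x_0)\}-2\epsilon.
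\]
Let $\chi$ clip its argument to $[a^*-\Delta,a^*+\Delta]$. Integrating the conclusion of Theorem~\ref{thm:upper} over this interval gives
\[
E\chi(G(X'))\ge E\chi(G(X))-\epsilon-2\Delta\eta=E\chi(G(X))-2\epsilon.
\]
To remove the clipping, use \eqref{eq:Gamma} and the definition of $\chi$ to write
\begin{align*}
G(X)&\le\chi(G(X))+(\sigma\|Z\|-\Delta)^+,\\
\chi(G(X'))&\le\max\{G(X'),G(x_0)\}+(a^*-\Delta-G(x_0))^+.
\end{align*}
Since $(z-\Delta)^+\le z^2/(4\Delta)$, the two positive parts have means at most $\epsilon/4$ and $5\epsilon/4$. The total loss is thus less than $6\epsilon$. Finally, $\log(1/\eta)\le2\log(2N\sigma/\epsilon)$. Replacing $\epsilon$ by $\epsilon/6$ completes the proof. \hfill$\blacksquare$

\section{Lower Bounds on the Evaluation Budget}
\label{app:lower}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:rate}}

Let $D=\lfloor(N-1)/3\rfloor$. Whenever Proposition~\ref{prop:gap} applies, the two expected values in it differ by more than $bD/2$.

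If $\lambda>0$, take $\beta=0$ and $b=2\epsilon/D$. By \eqref{eq:example}, $\tau^2\le4\epsilon^2/D\le\sigma^2$ when $c$ is small. Hence $T^*\ge10^{-11}D^3\lambda/(4\epsilon^2)$.

For any $\lambda\ge0$, take instead $\beta^2=\sigma^2/10$, $\epsilon'=\max\{\epsilon,50\beta\delta_D\}$ and $b=2\epsilon'/D$. Then $\beta\delta_D\le bD/100$. Also $\tau^2\le4(\epsilon')^2/D+\sigma^2/2\le\sigma^2$ when $c$ is small and $D$ is large. The number $10^{-11}D\beta^2/b^2$ is less than $D^5$, and $\Lambda\ge\beta^2$. Hence
\[
T^*\ge10^{-11}\frac{D^3\beta^2}{4(\epsilon')^2}\ge cN^3\min\left\{\frac{\sigma^2}{\epsilon^2},\frac{\sqrt N}{\log^2N}\right\}.
\]
Averaging the two bounds gives the result. \hfill$\blacksquare$

\subsection{Analysis of the Two-Term Example}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
For part 1, start at the root. Evaluate the first term at both children, move to the child with the larger value, and repeat. After $2D$ evaluations we reach a leaf $v$. The value $S(v)/b$ is a sum of $D$ independent copies of the maximum of two standard normals, each with mean $1/\sqrt\pi>0.56$.

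The values $M(v,g)$, $g\in\Code$, are linear functions of $D+1$ variables. So at most $D+1$ evaluations of the second term determine all of them. Return the best $g$. Then $G(X)=S(v)+\beta Q$, where $Q$ has the law in Lemma~\ref{lem:code}.

Since $E[\beta|Q-t|]\le bD/100$, the bound on $E[G(X)]$ follows. For large $D$ we have $S(v)\ge0.55\,bD$ with probability at least $0.97$. By Markov's inequality, $\beta|Q-t|\le0.15\,bD$ with probability at least $14/15$. Both events hold with probability at least $0.9$, and then $G(X)\ge y$.

For part 2, write $X'=(v,g)$. List the distinct nodes visited by the policy in order of first visit, counting the final answer as a visit. There are at most $T+1$. At a first visit, the variables that define the mask at that node are independent of the history and of the masks at earlier nodes. So the maxima of the masks along this list are independent copies of $\beta Q$, where we pad the list with further copies if necessary. By Lemma~\ref{lem:code}, or trivially if $\beta=0$,
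\[
E(M(v,g)-\beta t)^+\le\beta\delta_D\le bD/100.
\]
Let $m_{v'}$ be the final posterior mean of $\omega_{v'}$. Given the data, $S(v)$ has mean $b\sum_{v'\preceq v}m_{v'}$ and variance at most $b^2D$. H\"older's inequality, Jensen's inequality and Lemma~\ref{lem:tree} below give
\[
E\,S(v)^+\le bD^{3/4}\Big(E\sum_{v'\in V}m_{v'}^4\Big)^{1/4}+b\sqrt D
\le bD^{3/4}\Big(\frac{144\,b^2T}\Lambda\Big)^{1/4}+b\sqrt D\le\frac{bD}{50}
\]
for $D\ge10^4$. Therefore $E(G(X')-\beta t)^+\le0.03\,bD$. This gives the bound on the mean, and Markov's inequality gives the bound on the probability.
\end{proof}

\begin{lemma}
\label{lem:tree}
In the model \eqref{eq:example}, the final posterior means $m_v$ of the variables $\omega_v$, under any black-box policy with budget $T$, satisfy
\[
E\sum_{v\in V}m_v^4\le144\,b^2T/\Lambda.
\]
\end{lemma}

\begin{proof}
Let $1-\rho_v$ be the final posterior variance of $\omega_v$. By Lemma~\ref{lem:cond}, $m_v=\sum_k\alpha_kZ_k$ and $\rho_v=\sum_k\alpha_k^2$, where each $\alpha_k$ is determined before $Z_k$ is observed. The polynomial $f(m,\rho)=m^4-6m^2\rho+3\rho^2$ satisfies $Ef(m+\alpha Z,\rho+\alpha^2)=f(m,\rho)$ for a standard normal $Z$. Hence $Ef(m_v,\rho_v)=0$, and
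\[
Em_v^4\le6E[m_v^2\rho_v]\le6\big(Em_v^4\,E\rho_v^2\big)^{1/2}.
\]
Thus $Em_v^4\le36E\rho_v^2$. Posterior variances depend only on the points evaluated, and are the same as for a fixed design with those points. It remains to show that every fixed design satisfies
\begin{equation}
\sum_v\rho_v^2\le4b^2T/\Lambda.
\label{eq:rho}
\end{equation}

Suppose that the design makes $n_v\ge1$ evaluations at node $v$. Each equals $S(v)$ plus an error consisting of the mask and the noise. These errors are independent of $\omega$ and of the errors at other nodes. Consider a linear combination of them whose weights sum to one. The noise contributes variance at least $\lambda/n_v$. For the mask, merge repeated points of $\Code$. If $n_v\le j_0$, part 2 of Lemma~\ref{lem:code} gives variance at least $\beta^2/(4n_v)$. If $n_v>j_0$, the variable $\zeta_v'$ gives variance $\beta^2/j_0\ge\beta^2/n_v$. In all cases the variance is at least $\Lambda/(4n_v)$.

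The covariance matrix of the errors therefore dominates $\Lambda/(4n_v)$ times the all-ones matrix. So the data at $v$ can be generated, by adding further independent noise, from a single observation of $S(v)/b$ with precision (inverse noise variance)
\[
\gamma_v=4b^2n_v/\Lambda.
\]
Replacing the data by these single observations can only increase each $\rho_v$. We set $\gamma_v=0$ at unvisited nodes.

Let $P_v$ be the precision with which the observations at $v$ and its descendants measure $S(v)/b$, and put $C_v=P_v/(1+P_v)$. Passing from a child to its parent adds an independent error of variance one, and precisions of independent sources add. Hence
\[
P_v=\gamma_v+\sum_{v'\text{ child of }v}C_{v'}.
\]
If we also reveal every $\omega_{v'}$ outside the subtree rooted at $v$, the posterior variance of $\omega_v$ becomes $1/(1+P_v)$. Thus $\rho_v\le C_v$. Moreover,
\[
C_v^2\le\frac{P_v^2}{1+P_v}=P_v-C_v.
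\]
When we sum over $v$, each term $C_{v'}$ in the recursion cancels. This leaves $\sum_v\rho_v^2\le\sum_v\gamma_v\le4b^2T/\Lambda$, which is \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $\Code$ consist of $K=\lceil e^{\sqrt D}\rceil$ independent $N(0,I/D)$ vectors. By \eqref{eq:LM} with $L=D/2$, part 1 fails with probability at most $Ke^{-D/2}$. By \eqref{eq:DS} with $j=j_0$ and $z=\sqrt D/4$, part 2 fails with probability at most $K^{j_0}e^{-D/32}\le e^{D/50-D/32}$. Both bounds tend to zero. By Markov's inequality it is then enough to prove part 3 with the expectation taken over $\Code$ as well, at the cost of doubling the constant.

Let $\bar\Phi$ be the standard normal tail function, and define $t$ by $\bar\Phi(t)=1/K$. Then $t\ge D^{1/4}$ for large $D$. For the $i$th copy write $\max_g\ip g{\zeta_i}=R_iY_i$, where $R_i=\|\zeta_i\|/\sqrt D$. Conditioning on $\zeta_i$ shows that $Y_i$ is the maximum of $K$ independent standard normals. The $Y_i$ are dependent, but we will use only union bounds. We have
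\begin{equation}
Q_i-t=(Y_i-t)+(R_i-1)Y_i+\zeta_i'/\sqrt{j_0}.
\label{eq:split}
\end{equation}

For $s\ge0$, shifting the normal density gives $\bar\Phi(z+s)\le e^{-zs-s^2/2}\bar\Phi(z)$. Taking $z=t$ shows that $P(Y_i>t+s)\le e^{-ts}$. Taking $z=t-s$ with $s\le t$ shows that
\[
P(Y_i<t-s)\le\exp(-e^{ts/2})\le e^{-ts/2}.
\]
So the positive part $Y_i^+$ satisfies $P(|Y_i^+-t|>s)\le2e^{-ts/2}$ for all $s\ge0$. The negative part of $Y_i$ has mean at most $2^{1-K}$. Integrating a union bound gives
\[
E\max_{i\le D^5}|Y_i-t|\le\frac2t\big(1+\log(2D^5)\big)+D^52^{1-K}\le CD^{-1/4}\log D.
\]

By Gaussian concentration of the Euclidean norm and a union bound, $\max_i|R_i-1|$ has $L^2$ norm at most $C\sqrt{(\log D)/D}$. The variable $\max_i|Y_i|$ is at most the largest absolute value of $KD^5$ standard normals, so its $L^2$ norm is at most $CD^{1/4}$. By Cauchy--Schwarz, the maximum absolute value of the second term in \eqref{eq:split} has mean at most $CD^{-1/4}\sqrt{\log D}$. The same bound holds for the third term, because $j_0\ge\sqrt D/200$ for large $D$. Adding the three bounds proves part 3.
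\end{proof}

\end{document}
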